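# Extremum Seeking along Level Sets: Exact Optimizer and Hessian of Multivariable Quadratic Maps under Unknown Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether discrete-time extremum seeking (ES) with a non-vanishing sinusoidal dither can be exact when the measurement delay is unknown, large and time-varying. For static quadratic maps with $n\ge2$ inputs, the answer is yes. We reshape the dither until it runs along a level set of the map. The output is then constant, and no delay can distort it. Given upper bounds on the delay and the Hessian, the algorithm converges globally and exponentially to the optimizer and to the Hessian up to scale. A second run gives the scale. The result extends to unknown sensors with exponentially fading memory and is robust to small disturbances. For noise-free measurements with bounded integer delays, a switching version needs no prior bounds. We also prove a converse for sensors that mix past samples with unknown time-varying weights. If the input of an exact deterministic algorithm settles to a sum of sinusoids, and the sensor memory is long enough, then that sum lies on a level set. For $n=1$ it must be a two-level signal.

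## I. Introduction

Extremum seeking locates the optimizer of an unknown map by adding a dither to the input and correlating it with the output. Stability proofs by averaging go back to [1] in continuous time and [2] in discrete time. Newton-based ES [3] extracts the Hessian in the same way. With a constant dither amplitude, these schemes are practically stable. The unbiased ES of [4] converges exactly by letting the dither decay while the demodulation gain grows.

Correlation presumes that one knows which input produced which output, and so does regression on a quadratic model [5]. Known delays can be compensated [6], and small time-varying deviations from a known delay are tolerated [7], [8]. Jbara, Fridman and Yang [9] treated unknown time-varying delays with an arbitrary known bound $D_M$. Their unbiased algorithm converges semi-globally, but its dither vanishes. Their classical algorithm keeps its dither, but is only shown to reach a ball of radius $O(\sqrt\varepsilon)$, where $\varepsilon$ is the step size. They consider reliable Hessian estimation under such delays "mathematically intractable".

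This raises a question. *Is there a persistent sinusoidal dither with which both the optimizer and the Hessian are found exactly, whatever the delay does?*

Our answer rests on the fact that a delay leaves a constant signal unchanged. We move the input along an ellipsoid of fixed volume and adapt its center and shape until the output stops oscillating. The center is then the optimizer, and the shape is that of the Hessian. For quadratic maps we prove the following.

- **Theorem 1.** For $n\ge2$, with upper bounds on the sensor memory and the Hessian, convergence is global and, without disturbances, exponential. Vanishing disturbances leave no error.
- **Theorem 2.** For $n\ge2$, noise-free measurements and bounded integer delays, the same limits are reached without prior bounds.
- **Theorem 3.** If the sensor can mix sufficiently many past samples, a sinusoidal steady state of any exact deterministic algorithm lies on a level set.

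For a pure delay with known bound, exact samples can also be obtained by holding the input for $D_M+1$ steps. The square-wave design of [8] uses a related idea. Holding requires a piecewise constant input, a known bound and a sensor with finite memory. Theorem 1 removes the first and third requirements, and Theorem 2 the first and second.

Our shape update has the exponential form used in natural evolution strategies [10]. For methods of this family with delay-free evaluations, convergence of the shape to the inverse Hessian was proved in [11], [12]. The trace at fixed determinant is the progress measure in [12]. Gradient estimates whose fluctuations vanish at the optimum are also used in variational inference [13]. To our knowledge, nulling the output ripple to remove the effect of an unknown delay is new, as is the necessity of doing so.

**Notation.** $|\cdot|$ is the Euclidean norm and $|x|_H^2=x^\top Hx$. For a matrix, $\|\cdot\|$ is the induced norm. For a function on $\mathbb R^n$, $\|W\|=\max_{|s|=1}|W(s)|$. The mean of a $2\pi$-periodic function is $\langle f\rangle$, and $\operatorname{sat}x=\max\{-1,\min\{x,1\}\}$.

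## II. Level-Set ES with Unknown Delay

Let
$$Q(\theta)=Q^*+\tfrac12|\theta-\theta^*|_H^2,\qquad \theta\in\mathbb R^n, \tag{1}$$
with unknown $Q^*$, $\theta^*$ and $H>0$. Put $z(j)=Q(\theta(j))$. The measurement in [9] is
$$y(j)=z(j-D(j)),\qquad D(j)\in\{0,\dots,D_M\}. \tag{2}$$
We use a wider class. As in small-gain treatments of delay [14], it bounds the error by past increments.

**Assumption 1.** For all $j\in\mathbb Z$,
$$|y(j)-z(j)|\le\sum_{l\ge0}\gamma_l\,|z(j-l)-z(j-l-1)|+v(j), \tag{3}$$
where $v\ge0$ is bounded, $\gamma_l\ge0$ and, for some $D_M\ge1$,
$$\sum_l\gamma_l\le D_M,\qquad \sum_l2^{l/D_M}\gamma_l\le2D_M. \tag{4}$$

Model (2) satisfies this with $v=0$, $\gamma_l=1$ for $l<D_M$ and $\gamma_l=0$ otherwise. The delay may depend on the trajectory.

The assumption also covers every sensor $y(j)=\sum_lh_l(j)z(j-l)$ whose weights sum to one and decay exponentially in $l$, uniformly in $j$. Take $\gamma_l=\sup_j|\sum_{i>l}h_i(j)|$ and $D_M$ large. The term $v$ accounts for noise and for the initial transient of the sensor.

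### A. Level-set ES algorithm

Let $\mathcal W$ be the space of functions $W(s)=b^\top s+\frac12s^\top Rs$ with $R$ symmetric and traceless.

**Assumption 2.** The curve $c:\mathbb R\to\mathbb R^n$ is a trigonometric polynomial of degree $m$ with $|c(\varphi)|\equiv1$. For some $\beta\in(0,1]$ and all $W\in\mathcal W$,
$$\langle W\circ c\rangle=0,\qquad \langle|W\circ c|\rangle\ge\beta\|W\|.$$

This condition concerns the design only, and it can always be met.

**Lemma 1.** For every $n\ge2$, Assumption 2 holds for some curve of degree $m=O(n^2)$. For $n=2$ one may take $c=[\cos\varphi,\sin\varphi]^\top$, $m=1$ and $\beta=1/4$.

*Proof.* See the Appendix. ∎

Choose $\omega,\varepsilon,k>0$, and put $S(j)=c(\omega j)$ and $T=\lceil2\pi/\omega\rceil$. The algorithm is
$$
\begin{aligned}
\theta(j)&=\hat\theta(j)+A(j)S(j),\\
\tilde y(j)&=y(j)-\frac1T\sum_{i=j-T+1}^{j}y(i),\qquad u(j)=-\varepsilon\operatorname{sat}\big(k\tilde y(j)\big),\\
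\hat\theta(j+1)&=\hat\theta(j)+u(j)A(j)S(j),\\
A(j+1)&=A(j)\exp\Big(\tfrac12u(j)\big[nS(j)S(j)^\top-I\big]\Big).
\end{aligned}\tag{5}
$$
The moving average, used in ES in [15], provides the high-pass filter. The initial vector $\hat\theta(0)$ and the invertible matrix $A(0)$ are arbitrary. For $j<0$ the dither runs with $u(j)=0$. Under (2), only the last $T+D_M$ steps of this warm-up matter.

The exponent in (5) is traceless, so $|\det A(j)|=a^n$ for a constant $a>0$, which we call the amplitude. In particular, the dither never vanishes.

### B. Error measure and main results

Define
$$\tilde\theta=\hat\theta-\theta^*,\qquad P=A^\top HA,\qquad p=a^2(\det H)^{1/n},$$
$$V=\tfrac12|\tilde\theta|_H^2+\tfrac12\big(\tfrac1n\operatorname{tr}P-p\big),\qquad r=\sqrt{2nV/p}.$$
Since $\det P=p^n$, we have $V\ge0$, with equality exactly when $\hat\theta=\theta^*$ and $AA^\top=pH^{-1}$.

Let $q_j(s)=Q(\hat\theta(j)+A(j)s)$. On the unit sphere,
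$$q_j(s)=Q^*+\tfrac p2+V(j)+W_j(s), \tag{6}$$
where
$$W_j(s)=b^\top s+\tfrac12s^\top\big(P-\tfrac{\operatorname{tr}P}{n}I\big)s,\qquad b=A^\top H\tilde\theta .$$
We call $W_j\in\mathcal W$ the ripple and write $N(j)=\|W_j\|$.

**Lemma 2.** Let $n\ge2$. At every state,
$$\|P-pI\|\le4N,\qquad N\le3p(r+r^2),\qquad V\le3N^2/p\ \text{ if }N\le p/4. \tag{7}$$
If $n|u(j)|\le0.1$, then
$$V(j+1)-V(j)\le u(j)W_j(S(j))+\tfrac n2u(j)^2\big(p+4N(j)\big), \tag{8}$$
$$\|q_{j+1}-q_j\|\le n|u(j)|\big(p+5N(j)\big). \tag{9}$$

*Proof.* See the Appendix. ∎

Inequality (8) explains the design. To first order, $V$ changes by $u$ times the current ripple, and $u$ has the opposite sign to the measured ripple. By (3), the error caused by the delay is itself proportional to the ripple, so the two disappear together.

**Theorem 1.** Let $n\ge2$, let Assumptions 1 and 2 hold, and put $\delta=\beta/1000$ and $\lambda=\beta^2kp/20$. Suppose that
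$$160\,m\omega D_M\le1,\qquad n\varepsilon T\le\delta,\qquad kp\le1. \tag{10}$$
Then every solution of (5) has the following properties.

(i) If $v\equiv0$, then for all $j\ge0$,
$$V(j)\le3V(0)\min\Big\{1,\;e^{6V(0)/p}(1+\varepsilon\lambda T)^{-\lfloor j/T\rfloor}\Big\}, \tag{11}$$
and $|\tilde y(j)|\le9p\,(r(j)+r(j)^2)$.

(ii) If $\bar v=\limsup_jv(j)<\delta p/4$, then $\limsup_jV(j)\le3\bar v^2/(\delta^2p)$.

(iii) If $v(j)\to0$, then
$$\hat\theta(j)\to\theta^*,\qquad A(j)A(j)^\top\to pH^{-1},\qquad y(j)\to Q^*+p/2. \tag{12}$$
If $v$ decays exponentially, these limits are approached exponentially and $A(j)$ converges. The input then settles to a fixed sum of sinusoids.

*Proof.* See the Appendix. ∎

**Remark 1.** If $H\le H_MI$, the last condition in (10) holds with $k=1/(a^2H_M)$. No lower bound on $H$ and no bounds on $\theta^*$ or $Q^*$ are needed. With the largest $\omega$ and $\varepsilon$ allowed, the exponent $\varepsilon\lambda$ is of order $1/D_M$. It depends on $H$ only through $\det H$.

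**Remark 2.** By Lemma 1, (10) admits periodic dithers with $T=O(n^2D_M)$. This order cannot be improved for algorithm (5). Suppose that a $T$-periodic dither has
$$T\le(D_M+1)\dim\mathcal W,\qquad \dim\mathcal W=(n^2+3n-2)/2 .$$
A periodic delay that repeats each reported sample up to $D_M+1$ times reveals at most $\dim\mathcal W$ dither points. Some nonzero $W=b^\top s+\frac12s^\top Rs$ in $\mathcal W$ is constant on them. It is the ripple of a state with $P=R+tI>0$, where $t$ is fixed by $\det P=p^n$. From that state $\tilde y\equiv0$, so the algorithm never moves although $V>0$.

The missing scale of the Hessian follows directly from (12), because doubling $a$ multiplies $p$ by four.

**Corollary 1.** Let two runs with amplitudes $a$ and $2a$ satisfy the hypotheses of Theorem 1 with $v\to0$. Index them by 1 and 2. Then
$$\tfrac23\big(y_2(j)-y_1(j)\big)\big(A_1(j)A_1(j)^\top\big)^{-1}\to H,\qquad \tfrac13\big(4y_1(j)-y_2(j)\big)\to Q^*.$$
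The convergence is exponential if the disturbances decay exponentially.

## III. Level-Set ES without Prior Bounds

Consider (2) with $D_M$ finite but unknown. If $\omega/2\pi$ is irrational, no bounded integer delay can make a nonzero ripple look like zero. A vanishing $\tilde y$ therefore certifies success even under a wrong tuning. We exploit this by switching in the manner of [16].

Stage $l=1,2,\dots$ is tuned for the hypothesis
$$D_M\le2^l,\qquad 2^{-l}I\le H\le2^lI,\qquad |\theta^*|\le2^l. \tag{13}$$
It uses
$$\omega_l=\frac1{160\,m\,2^l},\qquad T_l=\lceil2\pi/\omega_l\rceil,\qquad \varepsilon_l=\frac{\delta}{nT_l},\qquad k_l=\frac1{2^la^2}.$$
The stage inherits the current $\hat\theta$ and $A$. It runs $2T_l$ steps with $u=0$ and then, from a time $t_l$, applies (5). Put
$$R_l=n4^la^{-2}\big[(|\hat\theta(t_l)|+2^l)^2+\|A(t_l)\|^2\big],$$
$$r_l(j)^2=3R_le^{3R_l}\Big(1+\frac{\delta\beta^2}{20\,n4^l}\Big)^{-\lfloor(j-t_l)/T_l\rfloor}.$$
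Stage $l+1$ begins as soon as the test
$$|\tilde y(j)|\le9\cdot2^la^2\big(r_l(j)+r_l(j)^2\big) \tag{14}$$
fails at some $j\ge t_l$.

**Theorem 2.** Let $n\ge2$ and let Assumption 2 hold. For every map (1), every initial state and every bounded integer delay in (2), only finitely many stages occur. The matrix $A(j)$ converges, and the limits (12) are approached exponentially.

*Proof.* See the Appendix. ∎

The formulas of Corollary 1 therefore apply here as well. Theorem 2 assumes noise-free measurements, and its convergence constants depend on the run.

## IV. Necessity of Level-Set Dithers

Let $n\ge1$. Fix nominal weights $\bar h_l\ge0$ with sum one and $\bar h_0,\dots,\bar h_L>0$. Consider the sensors
$$y(j)=\sum_{l\ge0}h_l(j)z(j-l)+w(j),\qquad 0\le h_l(j)\le2\bar h_l,\qquad \sum_lh_l(j)=1, \tag{15}$$
where $w$ is bounded and $w(j)\to0$.

An *algorithm* is any deterministic rule that computes $\theta(j)$ and $\hat\theta(j)$, $j>0$, from earlier measurements. Its inputs for $j\le0$ form a prescribed bounded sequence. It is *exact* on a set of maps if $\hat\theta(j)\to\theta^*$ for each of these maps and each sensor (15). When $\bar h_l$ decays exponentially, Theorem 1 shows that (5), suitably tuned, is exact on the maps with $kp<1$.

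**Theorem 3.** Let an algorithm be exact on an open set of triples $(Q^*,\theta^*,H)$. Run it on one of these maps with $h_l(j)=\bar h_l$ and $w=0$. Suppose that $\theta(j)-\theta_\infty(j)\to0$, where $\theta_\infty$ is a constant plus sinusoids of $M$ frequencies, and that $2M(M+1)\le L$.

Then $Q(\theta_\infty(j))$ is constant, and the points $\theta_\infty(j)$ lie in no affine hyperplane. In particular, for $n=1$ the signal $\theta_\infty$ takes exactly two values.

*Proof.* See the Appendix. ∎

**Remark 3.** If $\bar h$ is uniform on $\{0,\dots,D_M\}$, then $L=D_M$. The sum in (15) is then the linear interpolant of $z$ at $j-D(j)$ for some real $D(j)\in[0,D_M]$. If all $\bar h_l$ are positive, $L$ is arbitrary, so the theorem covers every periodic steady state, including those of sample-and-hold schemes.

As in the internal model principle [17], the steady-state input must reproduce a feature of the unknown plant, here a level set. We do not claim this necessity for the integer delays (2) alone.

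## V. Example

Take the first two coordinates of the example in [9]:
$$\theta^*=[2\ \ 4]^\top,\qquad H=\begin{bmatrix}100&30\\30&20\end{bmatrix},$$
with the circular dither of Lemma 1.

*Fixed shape.* With $A=aI$ and $\hat\theta=\theta^*$,
$$z(j)=Q^*+a^2\,(30+20\cos2\omega j+15\sin2\omega j).$$
A constant delay $D$ gives exactly the measurements of the undelayed map whose Hessian is rotated through the angle $\omega D$. No estimator can recover $H$ from these data.

*Adapted shape.* Here $p=\sqrt{1100}\,a^2$. Under (5) the oscillation disappears, the output tends to about $Q^*+16.6a^2$, and Corollary 1 recovers $H$. The mean loss caused by dithering also falls, from $30a^2$ to $16.6a^2$.

For $k=1/(111a^2)$, Theorem 1 certifies the following values.

| $D_M$ | $\omega$ | $T$ | $\varepsilon$ | $\varepsilon\lambda$ |
|---|---|---|---|---|
| 5 | $1/800$ | 5027 | $2.48\cdot10^{-8}$ | $2.3\cdot10^{-11}$ |
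| 50 | $1/8000$ | 50266 | $2.48\cdot10^{-9}$ | $2.3\cdot10^{-12}$ |

These are worst-case values computed from (10), whose constants have not been optimized. They are not simulation results.

## VI. Conclusion

For quadratic maps with at least two inputs, an unknown bounded time-varying delay prevents neither exact ES with a persistent dither nor exact Hessian estimation. Both follow from steering the dither onto a level set, and under the hypotheses of Theorem 3 no other steady state is possible. Sharper constants and unknown actuator dynamics remain to be studied.

## VII. Appendix

### Proof of Lemma 1

For the circle, $W\circ c$ consists of the harmonics 1 and 2. Each has amplitude at most $2\langle|W\circ c|\rangle$, which gives $\beta=1/4$.

In general, let $d=\lfloor n/2\rfloor$ and
$$\tau=\sqrt{2/n}\,\big[\cos\psi_1,\sin\psi_1,\dots,\cos\psi_d,\sin\psi_d,\,1/\sqrt2\,\big]^\top,$$
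with the last entry omitted for even $n$. Let $U(\psi_0)$ rotate each coordinate plane $(2i,2i+1)$, $2i+1\le n$, through $\psi_0$. Put $C=U(\psi_0)\tau$, so that $|C|=1$.

The mean of $\tau\tau^\top$ over the angles is $I/n$, and hence so is that of $CC^\top$. The mean of $C$ is zero, since for odd $n$ the last coordinate is rotated. Thus $W\circ C$ has zero mean for every $W\in\mathcal W$.

Suppose that $W\circ C\equiv0$.

- With $\psi_0\in\{0,\pi\}$, $C$ reaches all points $(\pm1,\dots,\pm1)/\sqrt n$. Hence $b=0$ and $R$ is diagonal.
- Varying $\psi_i$ at $\psi_0=0$ gives $R_{2i-1,2i-1}=R_{2i,2i}$.
- The form $s^\top U(\pi/4)^\top RU(\pi/4)s$ is even and vanishes on the range of $\tau$, hence at all the above points. Its matrix is therefore diagonal, which gives $R_{2i,2i}=R_{2i+1,2i+1}$.

As $\operatorname{tr}R=0$, we obtain $W=0$.

By [18], for some $K=O(d^2)$ there are integers $g_1,\dots,g_d\in[K,2K)$ whose sums $g_i+g_l$, $i\le l$, are distinct. No $g_i$ is a sum of two or more of them. Consequently $\sum\ell_ig_i\ne0$ for integers with $0<\sum|\ell_i|\le4$.

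Put $c(\varphi)=C(\varphi,5g_1\varphi,\dots,5g_d\varphi)$, which has degree $O(n^2)$. The harmonics $(\ell_0,\dots,\ell_d)$ of $W\circ C$ satisfy $|\ell_0|\le2$ and $\sum_{i\ge1}|\ell_i|\le2$. On this set the map $\ell\mapsto\ell_0+5\sum_{i\ge1}\ell_ig_i$ is injective, so $W\circ c$ has the same Fourier coefficients as $W\circ C$. It therefore has zero mean and vanishes only for $W=0$. Compactness gives $\beta>0$. ∎

### Proof of Lemma 2

Let $\mu_i$ be the eigenvalues of $P$ and $\bar\mu\ge p$ their mean. The odd and even parts of the ripple are bounded by $N$, so $|b|\le N$ and $|\mu_i-\bar\mu|\le2N$. Since $p$ lies between the extreme eigenvalues, $\|P-pI\|\le4N$.

Let $F(x)=x-1-\ln x$. We have $F(x)\ge(\sqrt x-1)^2$ and
$$\sum_iF(\mu_i/p)=n(\bar\mu-p)/p\le r^2 .$$
Hence $\|P-pI\|\le p(2r+r^2)$ and $|b|\le\|P\|^{1/2}|\tilde\theta|_H\le p(1+r)r$. The second bound in (7) follows from $N\le|b|+\|P-pI\|$.

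If $N\le p/4$, then $\mu_i\ge\bar\mu/2\ge p/2$, so $|\tilde\theta|_H^2=b^\top P^{-1}b\le2N^2/p$. Since $F(x)\le(x-1)^2$ for $x\ge1/2$,
$$\bar\mu-p\le\bar\mu\ln\frac{\bar\mu}p=\frac{\bar\mu}n\sum_iF(\mu_i/\bar\mu)\le\frac{4N^2}p .$$
This completes (7).

Put $Y=u(nSS^\top-I)$. Then $\|Y\|=(n-1)|u|$, $\operatorname{tr}Y^2=n(n-1)u^2$ and $e^Y\le I+Y+Y^2$. Therefore
$$
\begin{aligned}
V(j+1)-V(j)&=ub^\top S+\tfrac12u^2S^\top PS+\tfrac1{2n}\operatorname{tr}\big(P(e^Y-I)\big)\\
&\le uW_j(S)+\tfrac n2u^2\|P\|,
\end{aligned}
$$
which gives (8).

Finally, $q_{j+1}(s)=q_j(s+h)$ with $h=uS+(e^{Y/2}-I)s$. For $|s|=1$,
$$|h|\le|u|+0.6(n-1)|u|\le0.8n|u|\le0.08 .$$
Thus $|q_j(s+h)-q_j(s)|\le|h|\,(|b|+1.04\|P\|)$, and (9) follows. ∎

### Proof of Theorem 1

We use two inequalities for a trigonometric polynomial $f$ of degree at most $2m$ [19, Ch. X, §3]. Bernstein's inequality is $\max|f'|\le2m\max|f|$. Zygmund's inequality is
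$$\big\langle\Phi\big(|f'|/(2m)\big)\big\rangle\le\langle\Phi(|f|)\rangle \tag{16}$$
for every nonnegative, nondecreasing, convex $\Phi$ on $[0,\infty)$.

Put $\nu=2m\omega$. By (10), $\nu D_M\le1/80$ and $T>1000D_M$. Also $\delta\le10^{-3}$, so Lemma 2 applies at every step. Bernstein's inequality gives
$$|W(S(j))-W(S(j-1))|\le\nu\|W\|,\qquad W\in\mathcal W. \tag{17}$$

For a sequence $x$, define
$$[x]_j=\sup_{l\ge0}2^{-l/T}|x(j-l)| .$$
All sequences below are bounded for $j\le0$, so these brackets are finite. We have $[x]_{j-l}\le2^{l/T}[x]_j$. Hence a positive combination of brackets that bounds $|x(j)|$ for all $j$ also bounds $[x]_j$. We omit the index when it equals $j$.

**Step 1: The drift is bounded by the current ripple.** Let $\chi(j)=\|q_j-q_{j-1}\|$ and $X=T[\chi]$. Sum a geometric series, using $2^{1/T}-1\ge1/(1.5T)$. Since $W_j$ is $q_j$ minus its spherical mean, we get
$$\|q_{j-l}-q_j\|\le1.5(2^{l/T}-1)X,\qquad \|W_{j-l}-W_j\|\le3(2^{l/T}-1)X. \tag{18}$$
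In particular, $[N]\le N+3X$. Next,
$$|z(j)-z(j-1)|\le|W_j(S(j))-W_j(S(j-1))|+\chi(j). \tag{19}$$
Together with (3), (4) and (17), this yields
$$[y-z]\le\tfrac1{40}[N]+\tfrac1{500}X+[v]. \tag{20}$$
For $0\le l<T$, (18) gives $|z(j)-z(j-l)|\le2N+1.5X$. Hence
$$[\tilde y]\le3[y-z]+2[N]+1.5X\le2.1[N]+1.6X+3[v]. \tag{21}$$

We have $|u|\le\varepsilon$ and, because $kp\le1$, also $p|u|\le\varepsilon|\tilde y|$. So (9) gives $\chi(j+1)\le n\varepsilon(|\tilde y(j)|+5N(j))$. Therefore
$$X\le2^{1/T}\delta\big([\tilde y]+5[N]\big)\le1.001\,\delta\big(7.1N+22.9X+3[v]\big),$$
and thus
$$X\le\delta\big(7.3N+3.1[v]\big). \tag{22}$$
Call $j$ *quiet* if $[v]_j\le\delta N(j)$. At a quiet time,
$$X\le8\delta N,\qquad [N]\le1.1N,\qquad [\tilde y]\le3N. \tag{23}$$

**Step 2: Comparison with a frozen ripple.** Fix a quiet $j\ge T$. Put $f=W_j\circ c$, $\bar q=Q^*+p/2+V(j)$ and
$$g(i)=\sum_l\gamma_l\,\big|f(\omega(i-l))-f(\omega(i-l-1))\big| .$$
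For $i\le j$, (17)–(19) give
$$|z(i)-z(i-1)|\le|f(\omega i)-f(\omega(i-1))|+2^{(j-i)/T}(3\nu+1/T)X .$$
Insert this into (3). Since $2D_M(3\nu+1/T)X+[v]\le2\delta N$,
$$|y(i)-z(i)|\le g(i)+2\cdot2^{(j-i)/T}\delta N .$$
By (18) and (23), it follows that
$$|y(i)-\bar q-f(\omega i)|\le g(i)+\big(14\cdot2^{(j-i)/T}-12\big)\delta N. \tag{24}$$
The last term is at most $16\delta N$ for $j-i\le T$, and at most $44\delta N$ for $j-i\le2T$.

To any $T$ consecutive integers $i=i_0+t$, $0\le t<T$, attach the intervals
$$I_i=\omega i_0+\tfrac{2\pi}T\,[t,t+1).$$
They tile one period. Since $0\le\omega T-2\pi<\omega$, we have $|\varphi-\omega i|\le\omega$ on $I_i$. Thus, for $\varphi\in I_i$,
$$|f(\omega i)-f(\varphi)|+g(i)\le G(\varphi):=\int_{\varphi-\omega}^{\varphi+\omega}|f'|+\sum_l\gamma_l\int_{\varphi-(l+2)\omega}^{\varphi-(l-1)\omega}|f'| . \tag{25}$$
Integrate over the period and use $\langle f\rangle=0$. For any $T$ consecutive integers,
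$$\Big|\frac1T\sum_if(\omega i)\Big|+\frac1T\sum_ig(i)\le\langle G\rangle .$$
Combining this with (24), we obtain, for $j-T\le i<j$,
$$|\tilde y(i)-f(\omega i)|\le g(i)+\langle G\rangle+60\delta N .$$
For the same $i$, (18) and (23) give
$$|W_i(S(i))-f(\omega i)|\le24\delta N,\qquad \tfrac{n\varepsilon}2\big(|\tilde y(i)|+4N(i)\big)\le\delta N .$$

Define $E=G+\langle G\rangle+\frac18\langle|f|\rangle$. Assumption 2 gives $85\delta N\le\frac18\langle|f|\rangle$. Hence, for $j-T\le i<j$ and $\varphi\in I_i$,
$$
\begin{aligned}
|\tilde y(i)-f(\varphi)|&\le E(\varphi),\\
|\tilde y(i)-W_i(S(i))|+\tfrac{n\varepsilon}2\big(|\tilde y(i)|+4N(i)\big)&\le E(\varphi).
\end{aligned}\tag{26}
$$

**Step 3: Decrease over one period.** Let $\Phi(x)=\int_0^x\operatorname{sat}t\,dt$. This function is even and convex, and $\Phi(tx)\le t^2\Phi(x)$ for $t\ge1$. Put $J=\langle\Phi(kf)\rangle$.

The function $G+\langle G\rangle$ is a mixture of translates of $|f'|$ with total weight at most
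$$2(2\omega+3\omega D_M)\le10\omega D_M\le1/(16m).$$
So $4E$ is a mixture of translates of $|f'|/(2m)$ and $|f|$ with total weight at most one. Jensen's inequality and (16) give
$$\langle\Phi(4kE)\rangle\le J. \tag{27}$$

By (8), the bounds on $u$ in Step 1, the second line of (26) and convexity,
$$
\begin{aligned}
k\big(V(i+1)-V(i)\big)&\le-\varepsilon\,\Phi'(k|\tilde y(i)|)\big(k|\tilde y(i)|-kE(\varphi)\big)\\
&\le-\varepsilon\big[\Phi(k\tilde y(i))-\Phi(kE(\varphi))\big].
\end{aligned}
$$
The first line of (26) gives
$$\Phi(kf)\le\tfrac34\Phi\big(\tfrac43k\tilde y(i)\big)+\tfrac14\Phi(4kE)\le\tfrac43\Phi(k\tilde y(i))+\tfrac14\Phi(4kE).$$
Also $\Phi(kE)\le\frac14\Phi(4kE)$. Therefore
$$k\big(V(i+1)-V(i)\big)\le-\varepsilon\Big[\tfrac34\Phi(kf(\varphi))-\tfrac7{16}\Phi(4kE(\varphi))\Big].$$
Average over $\varphi\in I_i$, sum over $i$ and apply (27):
$$k\big(V(j-T)-V(j)\big)\ge\tfrac5{16}\varepsilon TJ. \tag{28}$$
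Partial sums give $k(V(i)-V(j-T))\le\frac7{16}\varepsilon TJ$. With (28), this yields
$$V(i)\le3V(j-T),\qquad j-T\le i\le j. \tag{29}$$

By Jensen's inequality, $J\ge\Phi(k\beta N)$. By (7), $N\ge\min\{p/4,\sqrt{pV(j)/3}\}$. Since $kp\le1$ and $\Phi(x)=x^2/2$ on $[0,1]$,
$$J\ge\tfrac16k^2\beta^2p\,\min\{p/6,V(j)\}.$$
So (28) implies $V(j-T)-V(j)\ge\varepsilon\lambda T\min\{p/6,V(j)\}$. Let $\Psi(x)=xe^{6x/p}$. In both cases of the minimum,
$$\Psi(V(j))\le\frac{\Psi(V(j-T))}{1+\varepsilon\lambda T}. \tag{30}$$

**Step 4: Conclusions.** If $v\equiv0$, every time is quiet. Iterating (30) over multiples of $T$ and applying (29) proves (11). The bound on $\tilde y$ follows from (23) and (7). This is (i).

Under the hypothesis of (ii), $\limsup_j[v]_j=\bar v<\delta p/4$. If a large $j$ is not quiet, then $N(j)<[v]_j/\delta<p/4$, and (7) applies. Hence, for all large $j$,
$$\Psi(V(j))\le\max\Big\{\frac{\Psi(V(j-T))}{1+\varepsilon\lambda T},\ \Psi\Big(\frac{3[v]_j^2}{\delta^2p}\Big)\Big\}.$$
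This proves (ii). It also shows that $V\to0$ when $v\to0$, exponentially if $v$ decays exponentially.

By (7), the same holds for $N$ and $P-pI$. By (20)–(22), it holds for $y-z$ and $\tilde y$. Now (6) and the identity $H^{-1}=AP^{-1}A^\top$ give (12). In the exponential case $\sum|u(j)|<\infty$, so $A(j)$ converges. ∎

### Proof of Theorem 2

Hypothesis (13) holds for all large $l$. In such a stage, (10) holds with $2^l$ in place of $D_M$, and the $2T_l$ frozen steps supply the warm-up. Moreover,
$$2^{-l}a^2\le p\le2^la^2,\qquad r(t_l)^2\le R_l,\qquad \lambda\ge\beta^24^{-l}/20 .$$
Theorem 1(i) gives $r(j)\le r_l(j)$, so (14) never fails. Hence there is a last stage, although it need not satisfy (13).

In the last stage, (14) makes $\tilde y$ and $u$ decay exponentially. Thus $\hat\theta$ and $A$ converge exponentially to limits $\hat\theta_\infty$ and $A_\infty$ with $|\det A_\infty|=a^n$. Let $\omega$ be the final frequency, and put
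$$f(\varphi)=Q\big(\hat\theta_\infty+A_\infty c(\varphi)\big).$$
Then $y(j)-f(\omega(j-D(j)))\to0$ exponentially. We show that $f$ is constant.

Let $y^+=\limsup y(j)$ and choose $j_t\to\infty$ with $y(j_t)\to y^+$. Since $\tilde y(j_t)\to0$, the mean of the last $T$ measurements at time $j_t$ also tends to $y^+$. Each of them has upper limit at most $y^+$, so each tends to $y^+$. In particular $y(j_t-1)\to y^+$. By induction, $y(j_t-i)\to y^+$ for every fixed $i\ge0$.

Pass to a subsequence on which $\omega j_t\to\varphi_0$ modulo $2\pi$, and on which the delays
$$d_i=D\big(j_t-i(D_M+1)\big),\qquad i=0,\dots,4m,$$
do not depend on $t$. Then $f=y^+$ at the points $\varphi_0-\omega\,(i(D_M+1)+d_i)$. The integers $i(D_M+1)+d_i$ are distinct, and $\omega/2\pi$ is irrational because $\omega$ is rational. So these $4m+1$ points are distinct modulo $2\pi$. As $f$ has degree at most $2m$, it is constant.

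By (6) and Assumption 2, the limiting ripple is zero. Then (7) gives $V=0$ at the limit, which proves (12). ∎

### Proof of Theorem 3

Suppose that a second map and a sensor (15) reproduce the measurements of the given run along its inputs. By induction, the algorithm then produces the same inputs and estimates. Exactness rules this out for any map in the open set with a different minimizer.

Assume that $z_\infty=Q(\theta_\infty)$ is not constant. Its nonzero frequencies are among $\pm\omega_i$, $\pm2\omega_i$ and $\pm\omega_i\pm\omega_l$, where the $\omega_i$ are the frequencies of $\theta_\infty$. Thus
$$z_\infty(j)-z_\infty(j-1)=\sum_{t=1}^K\alpha_t\zeta_t^{\,j},\qquad 1\le K\le2M(M+1)\le L,$$
with nonzero $\alpha_t$ and distinct $\zeta_t$ of modulus one. The Vandermonde matrix $(\zeta_t^{-l})_{0\le l<K,\,1\le t\le K}$ is invertible, and $z-z_\infty\to0$. So there are $\kappa>0$ and $j_1$ such that each $j\ge j_1$ has an index $l<L$ with
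$$|z(j-l)-z(j-l-1)|\ge\kappa .$$

Let $h_*=\min_{l\le L}\bar h_l$. The inputs are bounded. We can therefore shift $\theta^*$ within the open set so slightly that the new values $z'$ satisfy $|z'-z|\le h_*\kappa/4$ along the whole run. The nominal output changes by at most $h_*\kappa/4$, and $|z'(j-l)-z'(j-l-1)|\ge\kappa/2$.

Transferring a weight of at most $h_*$ between taps $l$ and $l+1$ is allowed in (15). Such a transfer changes the output by any prescribed amount in $[-h_*\kappa/2,\,h_*\kappa/2]$, so it restores $y(j)$ for every $j\ge j_1$. The discrepancies before $j_1$ are absorbed in $w$. This contradicts exactness, and hence $z_\infty$ is constant.

Finally, suppose that a nonconstant affine function $\ell$ vanishes at all $\theta_\infty(j)$. For small $t\ne0$, the map $Q+t\ell$ lies in the open set and has a different minimizer. Its nominal output differs from $y$ by a bounded sequence tending to zero, which $w$ can cancel. This is again a contradiction. ∎
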